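# Centered Logarithmic Smoothing and the Exact Limit of Off-Policy Selection under Adaptive Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pessimistic evaluation, selection and learning in offline contextual bandits. The Logarithmic Smoothing (LS) bound of Sakhi et al. requires i.i.d. logs and nonpositive increments. We drop both requirements and use the resulting freedom to reach the exact statistical limit. The behavior policy may be deterministic and may depend arbitrarily on the past. Let $\sigma^2$ be the on-policy cost variance of the best of $m$ candidate policies, and let $G$ be the distribution function of the cumulative coverage that the log gives to its actions. Define $\varepsilon_*$ by

$$\int_0^\infty\big(\varepsilon_*-G(u)\big)_+^2\,du=2\sigma^2\ln m .$$

In the regime of many candidates, large importance weights and small error, a single strategy that knows neither $G$ nor $\sigma$ has suboptimality at most $(1+o(1))\varepsilon_*$. Conversely, every strategy fails to improve on the constant $1$ on some problem, with probability tending to one. Both results follow from finite-sample bounds. The strategy extends to PAC-Bayesian learning and retains the guarantee of LS.

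## 1 Introduction

Interactive systems record the context they saw, the action they took and the cost they paid. The offline contextual bandit framework asks how to improve decisions from such a log alone. It comprises off-policy evaluation (OPE) of one policy, off-policy selection (OPS) among finitely many, and off-policy learning (OPL) in a possibly infinite class. Importance weighting addresses all three tasks, but its variance can be large. Pessimistic methods therefore minimize a high-probability upper bound on the risk [1, 2, 3].

Sakhi, Aouali, Alquier and Chopin [4] derived a family of such bounds and identified its tightest member, LS. Its suboptimality depends on a smoothed second moment of the weighted cost of the best policy. Ryu et al. [5] used betting to remove the tuning parameter in OPS and to replace this moment by the variance of the weighted cost. Both guarantees concern a fixed behavior policy, and neither comes with a matching leading constant.

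Deployed policies are usually retrained on the log they produce. Haddouche and Sakhi [6] extended LS to this case, which is also treated in [7, 8, 9]. These methods divide each cost by the propensity of its own round, so they need coverage round by round. Pooling propensities across rounds avoids this need [10, 11, 12], but those analyses assume that the behavior policies do not depend on the data. Strehl et al. [11] left the dependent case open.

We determine the best possible suboptimality under adaptive logging, with its leading constant, as a function of the whole coverage distribution and of the noise level. The main obstacle is the noise level. Attaining the on-policy variance requires subtracting a baseline from the costs. This in turn requires accounting for the actions that the logger will leave uncovered, a set that depends on future data. We do so with a *deadline charge*, which adds no bias and only lower-order variance. We call the resulting estimator Centered Logarithmic Smoothing (CLS).

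Section 2 fixes the setting. Section 3 extends the LS bound and constructs CLS. Section 4 gives the strategy, its guarantee and the matching lower bound. Section 5 compares them with earlier results, and Section 6 concludes. Proofs are in the appendices.

## 2 Setting and background

**Offline contextual bandit.** Before round $t\in[n]$, the logger chooses a behavior policy $\mu_t$ that is measurable with respect to the past $\mathcal F_{t-1}$. A context $x_t\sim\nu$ is drawn independently of the past. An action $a_t\sim\mu_t(\cdot|x_t)$ is drawn from a finite set, and a cost $c_t\sim p(\cdot|x_t,a_t)$ in $[-1,0]$ is observed. The learner receives the log and the policies $\mu_1,\dots,\mu_n$. We assume no positivity.

We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. We write $\mathbb E_\pi$ and $\mathbb P_\pi$ for a fresh triple $(x,a,c)$ generated by $\pi$, with the log held fixed. The risk is $R(\pi)=\mathbb E_\pi[c]$.

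**Policy classes.** Let $(\pi_\theta)_{\theta\in\Theta}$ be a fixed family of policies, $P$ a prior on $\Theta$, and $\mathcal L$ a set of distributions on $\Theta$. Put $\pi_Q=\mathbb E_{\theta\sim Q}[\pi_\theta]$. This covers the three tasks:

- in OPE, $\Theta$ is a singleton;
- in OPS, $P$ is uniform on $[m]$ and $\mathcal L$ consists of point masses, so $\mathrm{KL}(Q\|P)=\ln m$;
- in PAC-Bayesian OPL, the $\pi_\theta$ are deterministic predictors.

All functions are assumed jointly measurable.

**Logarithmic smoothing.** Suppose that $\mu_t=\pi_0$ for all $t$. Let $h_t=h(\pi(a_t|x_t),\pi_0(a_t|x_t),c_t)$, where

$$pc/q\le h(p,q,c)\le0. \tag{C1}$$

With $\psi_\lambda(y)=(1-e^{-\lambda y})/\lambda\le y$, the main bound of [4] states that, with probability at least $1-\delta$,

$$R(\pi)\le\psi_\lambda\Big(-\frac1{\lambda n}\sum_{t}\ln(1-\lambda h_t)+\frac{\ln(1/\delta)}{\lambda n}\Big). \tag{1}$$

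**Coverage profile.** For $\pi(a|x)>0$, define the *depth* and the *profile*

$$u_t(x,a)=\frac{\sum_{s\le t}\mu_s(a|x)}{\pi(a|x)},\qquad G_\pi(u)=\mathbb P_\pi\big(u_n(x,a)\le u\big).$$

If all policies are deterministic, $u_n$ counts the rounds in which the logger would have agreed with $\pi$ at $x$. In general, $n/u_n$ is the importance weight relative to the average behavior policy. The profile is random and unknown. We put $G_Q=\mathbb E_{\theta\sim Q}[G_{\pi_\theta}]$ and let $\sigma_Q^2$ be the variance of $c$ under $\pi_Q$. For a distribution function $G$ on $[0,\infty)$, we write

$$I_G(\varepsilon)=\int_0^\infty(\varepsilon-G(u))_+^2\,du .$$

## 3 Pessimistic off-policy evaluation

### 3.1 A unified risk bound

A *scheme* $h$ consists of constants $\lambda>0$ and $b\in\mathbb R$ and of $\mathcal F_t$-measurable increments $h_t^\theta$. We require that, for each $\theta$, almost surely,

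$$\lambda h^\theta_t<1\ \text{ for all }t,\qquad b+\frac1n\sum_{t}\mathbb E_{t-1}[h_t^\theta]\ge R(\pi_\theta). \tag{C2}$$

Increments may now be positive, and pessimism is required only on average over the rounds. Define

$$\hat R^h(Q)=-\frac1{\lambda n}\sum_t\mathbb E_{\theta\sim Q}\ln(1-\lambda h_t^\theta),\qquad U^h_\delta(Q)=b+\psi_\lambda\Big(\hat R^h(Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{\lambda n}\Big).$$

**Proposition 1 (Risk bound).** *Let $h$ satisfy (C2). With probability at least $1-\delta$, $R(\pi_Q)\le U^h_\delta(Q)$ for all $Q$ for which the right side is defined.*

For a fixed logger, (C1) implies (C2) with $b=0$. Proposition 1 thus contains (1) and the PAC-Bayesian bound of [4]. It also implies their finite-moment bounds, because the even-order Taylor polynomials of $\ln(1+y)$ lie below it for $y\ge0$. The proof is the usual betting argument [6, 7, 13]. What matters is the larger family of schemes that (C2) admits.

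### 3.2 Centered logarithmic smoothing

Fix a policy $\pi$, a baseline $\beta\in[-1,0]$ and a bounded integrable kernel $g:[0,\infty)\to[0,\infty)$. Put $\eta=\int g>0$ and $\kappa=\sup g$.

**Weights.** Round $t$ receives the average of the kernel over the depths that it adds:

$$g_t(x,a)=\frac1{u_t-u_{t-1}}\int_{u_{t-1}}^{u_t}g ,$$

with $g_t(x,a)=0$ if $\mu_t(a|x)\pi(a|x)=0$. This is a predictable form of the partitions of unity used in multiple importance sampling [10]. Predictable allocation of a fixed budget also appears in the stick-breaking weights of Hadad et al. [14].

**Deadline charge.** After round $t$, the weight still unspent at context $x$ is

$$D_t(x)=\sum_{a:\,\pi(a|x)>0}\pi(a|x)\int_{u_t(x,a)}^\infty g .$$

Subtracting a baseline is a classical control variate. Here, adding it back requires $\mathbb E_{x\sim\nu}D_n(x)$. We cannot estimate this by averaging $D_n(x_t)$, since $D_n$ depends on the whole log. However, $D_t(x)$ decreases by at most $\kappa$ per round. The amount

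$$\Phi_t(x)=\big(D_t(x)-(n-t)\kappa\big)_+$$

is therefore already certain to remain unspent. We charge it as it appears, through the predictable function $e_t=\Phi_t-\Phi_{t-1}$. The initial value $\Phi_0=(\eta-n\kappa)_+$ is a constant. The CLS scheme is

$$\lambda=\frac\eta n,\qquad b=\beta\Big(1-\frac{\Phi_0}\eta\Big),\qquad \lambda h_t=g_t(x_t,a_t)(c_t-\beta)-\beta e_t(x_t). \tag{2}$$

**Proposition 2 (Bias-variance trade-off).** *Let $X_t=\lambda h_t$ be as in (2). Then $|X_t|\le2\kappa$ and, for every realization of the log,*

$$0\le\eta b+\sum_t\mathbb E_{t-1}X_t-\eta R(\pi)\le\int gG_\pi, \tag{3}$$

$$\sum_t\mathbb E_{t-1}X_t^2\le\mathbb E_\pi[(c-\beta)^2]\int g^2+3\kappa\int gG_\pi. \tag{4}$$

*In particular, CLS satisfies (C2) when $\kappa<1/2$.*

The charge contributes only the last term of (4), a small multiple of the bias bound. For a family of policies, we apply (2) to each $\pi_\theta$. If the $\pi_\theta$ are deterministic, $h_t^\theta$ depends on $\theta$ only through the action chosen at $x_t$. Then $\hat R^h(Q)$ is linear in $\pi_Q$, like the learning objective of [4].

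## 4 Off-policy selection and learning

### 4.1 A tuning-free strategy

Balancing (3) against (4) suggests a kernel proportional to $(\varepsilon-G)_+$. Weights of this shape are familiar from minimax linear estimation [15]. Since $G$ is unknown, we minimize over a countable dictionary of schemes with weights $\omega_h$. Let $\varpi_i=1/(2(|i|+1)(|i|+2))$, so that $\sum_{i\in\mathbb Z}\varpi_i=3/4$. The dictionary has two parts.

**LS schemes.** For $i\in\mathbb Z$, take $\lambda=2^i$, $b=0$ and $h_t^\theta=c_t\pi_\theta(a_t|x_t)/\mu_t(a_t|x_t)$, with $\omega_h=\varpi_i$. These satisfy (C2) because costs are nonpositive.

**CLS schemes.** For integers $k\ge8$, $i,j\in\mathbb Z$, $1\le l\le r$ and $0\le n_1,\dots,n_{2k}<4k^2$, take

$$g=2^i\sum_{s=1}^{2k}\mathbf 1_{[0,\,n_s2^j)},\qquad\beta=-\frac lr,\qquad\omega_h=\frac{\varpi_i\varpi_j}{k(k+1)\,(2k)^{4k}\,r^2(r+1)} .$$

We keep only those with $0<\kappa\le2/k$, and call $k$ the resolution of the scheme.

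The weights sum to less than one. Our strategy computes

$$\hat U=\min_{Q\in\mathcal L,\ h}U^h_{\delta\omega_h/2}(Q) \tag{5}$$

and returns $\hat\pi=\pi_{\hat Q}$ for a minimizer $\hat Q$. If (5) is solved only approximately, the optimization error is added to the bounds below. To state them, define

$$\ell_k(v)=\ln\frac1\delta+5k\ln(2k)+4\ln\log_2(4k^2n)+2\ln\Big(1+\frac kv\Big),$$

$$\mathcal S_\lambda(Q)=\frac1n\sum_t\mathbb E_{\theta\sim Q}\mathbb E_{\pi_\theta}\Big[\frac{\pi_\theta(a|x)c^2}{\mu_t(a|x)+\lambda\pi_\theta(a|x)|c|}\Big],\qquad\text{with }0/0=0.$$

**Theorem 3 (Suboptimality of the strategy in (5)).** *Fix $\delta\in(0,1)$ and $Q\in\mathcal L$. For any logger, with probability at least $1-\delta$, we have $R(\hat\pi)\le\hat U$ and both of the following.*

*(a) For all integers $k\ge8$ and all $\varepsilon>0$, with $v=\sigma_Q^2+k\varepsilon$,*

$$I_{G_Q}(\varepsilon)\ge2v\big(\mathrm{KL}(Q\|P)+(k+1)\ell_k(v)\big)\quad\Longrightarrow\quad\hat U-R(\pi_Q)\le\Big(1+\frac{13}k\Big)\varepsilon .$$

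*(b) For all $\lambda=2^i$ with $i\in\mathbb Z$,*

$$\hat U-R(\pi_Q)\le\lambda\mathcal S_\lambda(Q)+\frac{\mathrm{KL}(Q\|P)+2\ln(2/(\delta\varpi_i))}{\lambda n}.$$

Part (a) is the main guarantee. It involves only the realized profile and the on-policy variance of the comparator. Part (b) keeps the guarantee of [4]. For a fixed logger that covers the comparator, $\mathcal S_\lambda(Q)$ equals their $\mathcal S_\lambda$ in OPS and their $\mathcal S^{\rm lin}_\lambda$ in OPL. Compared with their bounds, (b) halves the complexity term and holds for all dyadic $\lambda$ at once, at a price of $2\ln(1/\varpi_i)$ in the numerator.

### 4.2 Exact minimax optimality

Let $0\le\sigma\le1/2$. Let $G$ be a distribution function on $[0,\infty)$ with $G(M)=1$ for some integer $M\ge1$. Denote by $\mathcal C(n,m,G,\sigma)$ the class of OPS problems with $n$ rounds and $m\ge2$ candidates in which some best candidate $\pi_*$ has cost variance at most $\sigma^2$ and satisfies $G_{\pi_*}\le G$ almost surely. The context space, action set and logger are otherwise arbitrary.

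**Theorem 4 (Lower bound).** *Let $K\ge2$ be an integer with $n\ge KM$, and let $\gamma,\varepsilon\in(0,1)$. Suppose that one of the following holds:*

$$I_G(\varepsilon)+\varepsilon^2\le(1-\gamma)\big(2\sigma^2-\varepsilon/2\big)\ln m, \tag{6}$$

$$\int_0^\infty(\varepsilon-G(u))_+\,du+\varepsilon\le(1-\gamma)(1-\varepsilon)\ln m. \tag{7}$$

*Then for every selection rule $\tilde\pi$, even one that is randomized and knows $\nu$, some problem in $\mathcal C(n,m,G,\sigma)$ has*

$$\mathbb P\big(R(\tilde\pi)-R(\pi_*)<(1-1/K)\varepsilon\big)\le2m^{-\gamma^2/4}.$$

Condition (6) matches Theorem 3(a), including the constant.

**Corollary 5 (Sharp threshold).** *Consider a sequence of classes $\mathcal C(n,m,G,\sigma)$ with $n\to\infty$ and $\sigma>0$, and let $\varepsilon_*$ solve $I_G(\varepsilon_*)=2\sigma^2\ln m$. Assume that*

$$M=o(n),\qquad\varepsilon_*=o(\sigma^2),\qquad\ln\big((\ln n)/\sigma\big)=o(\ln m).$$

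*Fix $\gamma,\delta\in(0,1)$.*

1. *For large $n$, on every problem of the class, the strategy (5) has suboptimality at most $(1+\gamma)\varepsilon_*$ with probability at least $1-\delta$.*
2. *Every selection rule has, on some problem of the class, suboptimality at least $(1-\gamma)\varepsilon_*$ with probability tending to one.*

The condition $M=o(n)$ says that the class permits large importance weights. Only the second statement uses it. When the noise is smaller, the term of order $\varepsilon$ in $v$ is also necessary.

**Corollary 6 (All noise levels).** *Let $n\ge2M$, and let $\bar\varepsilon\in(0,1]$ satisfy $I_G(\bar\varepsilon)\le2(\sigma^2+\bar\varepsilon)\ln m$. Every selection rule has, on some problem of the class, suboptimality at least $\bar\varepsilon/32$ with probability at least $1-2m^{-1/16}$.*

## 5 Examples and comparisons

Unless stated otherwise, this section gives first-order terms in the regime of Corollary 5.

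**A fixed uniform logger.** With $K$ actions and a deterministic $\pi_*$, the profile is $\mathbf 1\{u\ge n/K\}$. The guarantees are as follows.

| Method | Suboptimality bound |
|---|---|
| LS with the best $\lambda$ [4] | $2\sqrt{2K\,\mathbb E_{\pi_*}[c^2]\ln m/n}$ |
| Betting [5] | of order $\sqrt{(K\,\mathbb E_{\pi_*}[c^2]-R(\pi_*)^2)\ln(mn)/n}$ |
| Theorem 3(a) | $\sigma\sqrt{2K\ln m/n}$ |

In the original setting of [4], the gain is thus a factor $2\sqrt{\mathbb E_{\pi_*}[c^2]}/\sigma$. This factor is at least $2$ and can be arbitrarily large. For a fixed logger, gains from centering are familiar from self-normalized and doubly robust estimators [2, 7].

**An adaptive deterministic logger.** Suppose that, at each context, the logger agrees with $\pi_*$ in exactly $n/C$ rounds, chosen adaptively. Then $\lambda\mathcal S_\lambda\ge(1-1/C)|R(\pi_*)|$ for all $\lambda$, so the LS guarantee does not tend to zero. The positivity conditions behind the rates of [6, 8, 9] fail as well. Theorem 3(a) gives $\sigma\sqrt{2C\ln m/n}$, the same value as for a fixed logger with propensity $1/C$.

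**Heavy-tailed coverage.** Suppose that $\mathbb P_{\pi_*}(n/u_n\ge y)\le(C/y)^q$ for all $y>0$, where $q>0$ is fixed and $C\to\infty$. This corresponds to $G(u)=\min\{1,(Cu/n)^q\}$, for which

$$I_G(\varepsilon)=\frac{2q^2}{(q+1)(2q+1)}\,\frac nC\,\varepsilon^{2+1/q}.$$

The minimax suboptimality is therefore asymptotic to

$$\Big(\frac{(q+1)(2q+1)}{q^2}\cdot\frac{\sigma^2C\ln m}n\Big)^{q/(2q+1)}.$$

For $\sigma=0$, Theorem 3(a) gives the order $(C\ln(mn/\delta)/n)^{q/(q+1)}$ instead. At low noise, centering improves the exponent.

## 6 Conclusion

We extended the LS bound to signed increments and adaptive logs, and used a deadline charge to center it without extra bias. Minimizing the resulting bounds attains the minimax suboptimality, with its leading constant, for every coverage profile in the regime of Corollary 5. We leave open the exact constant when $M$ is proportional to $n$, or when $\sigma^2$ is at most of the order of the suboptimality.

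## A Limitations

CLS needs to evaluate earlier behavior policies at later contexts, so logged propensities alone do not suffice. The number of kernels grows rapidly with the resolution $k$. The overhead $\ell_k$ is large for small samples, and we report no experiments.

Our optimality statement is a worst case over adaptive loggers with a given profile. For a fixed logger with very uneven weights, Theorem 3(b) or the bound of [5] can be smaller than Theorem 3(a).

## B Proofs of OPE

### B.1 Proof of Proposition 1

Fix $\theta$ and put $m_t=\mathbb E_{t-1}[1-\lambda h_t^\theta]$. By (C2), the $m_t$ are positive and their average is at most $1-\lambda(R(\pi_\theta)-b)$. The product $\prod_t(1-\lambda h_t^\theta)/m_t$ has mean one. By the inequality of arithmetic and geometric means, it dominates

$$W_\theta=\frac{\prod_t(1-\lambda h_t^\theta)}{\big(1-\lambda(R(\pi_\theta)-b)\big)^n}.$$

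Tonelli's theorem and Markov's inequality give $\mathbb E_{\theta\sim P}W_\theta\le1/\delta$ with probability at least $1-\delta$. On this event, we apply the change of measure inequality $\mathbb E_Q\ln W_\theta\le\mathrm{KL}(Q\|P)+\ln\mathbb E_PW_\theta$ and the concavity of the logarithm. For all $Q$, this yields

$$-\frac1\lambda\ln\big(1-\lambda(R(\pi_Q)-b)\big)\le\hat R^h(Q)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}{\lambda n}.$$

The increasing function $\psi_\lambda$ maps the left side to $R(\pi_Q)-b$. ∎

### B.2 Proof of Proposition 2

The definition of $g_t$ and Jensen's inequality give, at each $(x,a)$ with $\pi(a|x)>0$,

$$0\le g_t\le\kappa,\qquad\mu_tg_t=\pi\int_{u_{t-1}}^{u_t}g,\qquad\mu_tg_t^2\le\pi\int_{u_{t-1}}^{u_t}g^2. \tag{8}$$

Hence $D_{t-1}-D_t=\sum_a\mu_tg_t\in[0,\kappa]$, and $D_t-(n-t)\kappa$ has increments in $[0,\kappa]$. It follows that $0\le e_t\le\kappa$ and $\sum_te_t=D_n-\Phi_0$. Since $|c_t-\beta|\le1$ and $|\beta|\le1$, we get $|X_t|\le2\kappa$.

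Put $\Gamma(x,a)=\int_0^{u_n(x,a)}g$. By Tonelli's theorem,

$$\mathbb E_{x\sim\nu}D_n(x)=\eta-\mathbb E_\pi\Gamma=\int gG_\pi. \tag{9}$$

The functions $g_t$ and $e_t$ are $\mathcal F_{t-1}$-measurable, while $\nu$ and the cost distributions do not depend on $t$. Summing (8) over $t$ therefore gives

$$\sum_t\mathbb E_{t-1}X_t=\mathbb E_\pi[(c-\beta)\Gamma]-\beta\big(\eta-\mathbb E_\pi\Gamma-\Phi_0\big)=\mathbb E_\pi[c\,\Gamma]-\eta b .$$

The middle expression of (3) thus equals $\mathbb E_\pi[|c|(\eta-\Gamma)]$, and (9) proves (3).

Expanding the square gives $X_t^2\le g_t(x_t,a_t)^2(c_t-\beta)^2+3\kappa e_t(x_t)$. We take conditional expectations and sum over $t$. By (8), the first terms add up to at most $\mathbb E_\pi[(c-\beta)^2]\int g^2$. By (9), the second terms add up to at most $3\kappa\int gG_\pi$. ∎

## C Proofs of OPS and OPL

### C.1 Proof of Theorem 3

**Step 1: one event for all schemes.** Proposition 1 and a union bound give $R(\hat\pi)\le\hat U$ with probability at least $1-\delta/2$.

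Set $\alpha=1$ for LS schemes and $\alpha=1/k$ for CLS schemes of resolution $k$. Write

$$X_t^\theta=\lambda h_t^\theta,\qquad\varphi_\alpha(y)=\frac{(1-y)^{-\alpha}-1}\alpha,\qquad Z_t=\mathbb E_{\theta\sim Q}(1-X_t^\theta)^{-\alpha}.$$

The product $\prod_tZ_t/\mathbb E_{t-1}Z_t$ has mean one, so it exceeds $2/(\delta\omega_h)$ with probability at most $\delta\omega_h/2$. Moreover, $\ln Z_t\ge-\alpha\,\mathbb E_Q\ln(1-X_t^\theta)$ by Jensen's inequality, and $\ln\mathbb E_{t-1}Z_t\le\mathbb E_{t-1}Z_t-1$. We take a union bound and use $\psi_\lambda(y)\le y$. With probability at least $1-\delta/2$, every scheme of the dictionary satisfies

$$\lambda n(\hat U-b)\le\sum_t\mathbb E_{t-1}\mathbb E_Q\varphi_\alpha(X_t^\theta)+\mathrm{KL}(Q\|P)+\Big(1+\frac1\alpha\Big)\ln\frac2{\delta\omega_h}. \tag{10}$$

The rest of the proof is deterministic on these two events, so the scheme may be chosen as a function of $G_Q$.

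**Step 2: part (b).** We have $\varphi_1(y)=y/(1-y)$. For an LS scheme,

$$\mathbb E_{t-1}\varphi_1(X_t^\theta)=\lambda\,\mathbb E_{\pi_\theta}\Big[\frac{c\,\mu_t}{\mu_t+\lambda\pi_\theta|c|}\Big]=\lambda R(\pi_\theta)+\lambda^2\,\mathbb E_{\pi_\theta}\Big[\frac{\pi_\theta c^2}{\mu_t+\lambda\pi_\theta|c|}\Big].$$

Substituting into (10) proves (b).

**Step 3: the ideal kernel.** Let $k$ and $\varepsilon$ satisfy the hypothesis of (a). Part (b) and $\lambda\mathcal S_\lambda(Q)\le|R(\pi_Q)|$ give $\hat U-R(\pi_Q)\le1$ as $i\to\infty$. We may therefore assume $(1+13/k)\varepsilon<1$, which implies $1-\varepsilon\ge1/k$. Write $G=G_Q$ and

$$L=\mathrm{KL}(Q\|P)+(k+1)\ell_k(v)\ge1,\qquad g^*=\frac{(\varepsilon-G)_+}v,\qquad H=\frac\varepsilon v\le\frac1k .$$

The function $g^*$ is nonincreasing, right-continuous and at most $H$. It is positive exactly on an interval $[0,\tau)$. The hypothesis reads

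$$L\le\frac v2\int(g^*)^2. \tag{11}$$

We have $\tau(1-\varepsilon)\le\int(1-G)=\mathbb E_Q\mathbb E_{\pi_\theta}u_n\le n$. Also, (11) gives $2\le\tau\varepsilon H\le\tau H$. Hence

$$2k\le\tau\le kn,\qquad H\ge\frac2{kn}. \tag{12}$$

**Step 4: rounding to the dictionary.** Choose

$$y=2^i\in\Big(\frac H{2k},\frac Hk\Big],\qquad d=2^j\in\Big(\frac\tau{4k^2},\frac\tau{2k^2}\Big].$$

The function $\tilde g=y\lceil g^*/y\rceil$ has the form $y\sum_{s=1}^{2k}\mathbf 1_{[0,\tau_s)}$ with $\tau=\tau_1\ge\tau_2\ge\dots\ge0$. Let $n_s=\lfloor\tau_s/d\rfloor<4k^2$ and $g=y\sum_s\mathbf 1_{[0,n_sd)}$. Then $g\le\tilde g$, $g$ vanishes outside $[0,\tau)$, and

$$\kappa\le\frac98H\le\frac2k,\qquad\eta\ge y(\tau-d)\ge\frac{y\tau}2,\qquad\int(\tilde g-g)\le2kyd\le\frac{2\eta}k .$$

Where $g\ge g^*$, we have $(g-g^*)^2\le yg\le Hg/k$. Elsewhere, $(g-g^*)^2\le H(\tilde g-g)$. Therefore

$$\frac v2\int(g-g^*)^2\le\frac{3\varepsilon\eta}{2k}. \tag{13}$$

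Take $r=\lceil\sqrt{k/v}\,\rceil$ and a baseline $\beta=-l/r$ within $1/r$ of $R(\pi_Q)$. Then

$$\mathbb E_{\pi_Q}(c-\beta)^2\le\sigma_Q^2+\frac vk\le\Big(1+\frac1k\Big)v. \tag{14}$$

The pair $(g,\beta)$ defines a scheme of the dictionary with resolution $k$. By (12), $|i|,|j|\le\log_2(k^2n)$. Also, $r^2(r+1)\le2r^4\le8(1+k/v)^2$. Since $128k^2\le(2k)^k$,

$$\frac2{\delta\omega_h}\le\frac{128k^2}\delta\,(2k)^{4k}\,\big(\log_2(4k^2n)\big)^4\Big(1+\frac kv\Big)^2\le e^{\ell_k(v)}.$$

The last two terms of (10) thus add up to at most $L$.

**Step 5: conclusion.** For $\alpha\le1$, the power series of $\varphi_\alpha$ has positive nonincreasing coefficients, the first two being $1$ and $(1+\alpha)/2$. As $|X_t^\theta|\le4/k$,

$$\varphi_{1/k}(X_t^\theta)\le X_t^\theta+\frac A2(X_t^\theta)^2,\qquad A=\frac{k+1}{k-4}.$$

For $k\ge8$, we have $A\le9/4$ and $A(1+1/k)\le1+49/(4k)$. We average (3) and (4) over $Q$ and substitute them into (10), using (14) and $\lambda n=\eta$:

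$$\eta\big(\hat U-R(\pi_Q)\big)\le\int gG+\frac v2\int g^2+L+\frac{49v}{8k}\int g^2+\frac{27}8\kappa\int gG .$$

Since $v\int g^2\le v\kappa\eta\le\frac98\varepsilon\eta$, the fourth term is at most $7\varepsilon\eta/k$. Since $G<\varepsilon$ on $[0,\tau)$ and $\kappa\le9/(8k)$, the fifth is at most $4\varepsilon\eta/k$.

On $[0,\tau)$ we have $G=\varepsilon-vg^*$. By (11) and (13), the first three terms are at most

$$\varepsilon\eta-v\int gg^*+\frac v2\int g^2+\frac v2\int(g^*)^2=\varepsilon\eta+\frac v2\int(g-g^*)^2\le\varepsilon\eta+\frac{2\varepsilon\eta}k .$$

Adding these bounds and dividing by $\eta$ proves (a). ∎

### C.2 Proof of Theorem 4

The candidates will differ in cost only on a hidden set of contexts of mass $\varepsilon$. The logger abandons this set at the pace that $G$ allows. It never reveals whether an informative context already in the log belonged to it.

**Contexts and policies.** Put $T=KM$ and $N=mT^2$. Let $\nu$ be uniform on

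$$x=(i,\xi,y)\in[N]\times[0,1]^{M+1}\times[K]^m .$$

We call $i$ the row of $x$. The actions are $0,1,\dots,K$, and candidate $\pi_j$ plays $y_j$.

**Hidden lifetimes.** Choose $\alpha_0,\dots,\alpha_M\in[0,1)$ such that $\prod_{l\le\ell}(1-\alpha_l)=1-\min\{G(\ell),\varepsilon\}$ for $0\le\ell\le M$. Given an array $s$ of shifts $s_\ell(i)\in[0,1)$, define

$$z(x)=\min\big\{0\le\ell\le M:\ (\xi_\ell+s_\ell(i))\bmod1<\alpha_\ell\big\},\qquad\min\emptyset=\infty .$$

For every $s$, we have $\nu(z\le\ell)=\min\{G(\ell),\varepsilon\}$. In particular, $\nu(z<\infty)=\varepsilon$ and

$$\nu(\ell<z<\infty)=\Delta_\ell:=(\varepsilon-G(\ell))_+ .$$

**Costs.** In problem $(j,s)$, action $0$ always costs $0$. If $z(x)<\infty$, action $y_j$ costs $-1$ and all other actions cost $0$. If $z(x)=\infty$, every action in $[K]$ has a cost distribution $B$, chosen as follows.

- Under (6), put $\vartheta=2\sigma^2-\varepsilon/2>0$. The measure $(1-\varepsilon)B$ gives mass $\vartheta$ to each of $-1$ and $0$, and mass $1-4\sigma^2$ to $-1/2$. Then $\mathbb E_{\pi_j}(c+1/2)^2=(2\vartheta+\varepsilon)/4=\sigma^2$.
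- Under (7), $B$ is the point mass at $-1$. Then $\pi_j$ has constant cost.

In both cases, $\pi_j$ has cost variance at most $\sigma^2$. Every other candidate has suboptimality exactly $(1-1/K)\varepsilon$.

**Logger.** Write each $t\le T$ as $t=\ell_tK+k_t$ with $0\le\ell_t<M$ and $k_t\in[K]$. The policy $\mu_t$ plays $k_t$ at $x$ if $z(x)>\ell_t$ or if the row of $x$ appeared before round $t$. Otherwise it plays $0$. After round $T$, it always plays $0$.

The depth of $\pi_j$ at $x$ is at least $\min\{z(x),M\}$. Hence $G_{\pi_j}(u)\le\nu(z\le\lfloor u\rfloor)\le G(u)$ for $u<M$, while $G(u)=1$ for $u\ge M$. Every problem $(j,s)$ thus belongs to $\mathcal C(n,m,G,\sigma)$.

**The learner's information.** Draw the shifts independently and uniformly. The rows $i_1,\dots,i_T$ are distinct except with probability at most $T^2/N=1/m$. Condition on any sequence of distinct rows. For each $t\le T$, give the learner

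$$O_t=\big(\xi_t,\ y_t,\ (s_\ell(i_t))_{\ell\le\ell_t},\ c_t\big).$$

Also give it $O_0$, consisting of all shifts of the other rows, the contexts after round $T$, and its own random seed.

These data determine the log and every behavior policy. Indeed, on row $i_t$, the policies up to round $t$ use only shifts of index at most $\ell_t$, and later policies use none. The variables $O_0,\dots,O_T$ are independent because the rows are distinct.

Let $\mathsf P_j$ be their joint law when $\pi_j$ is the best candidate. Let $\mathsf P_0$ be their law when all actions cost $0$ on $\{z<\infty\}$. The two laws differ only in the conditional distribution of $c_t$, and only when $z(x_t)>\ell_t$ and $y_{t,j}=k_t$. The latter event has probability $1/K$ and is independent of the former.

The unrevealed shifts of row $i_t$ remain independent and uniform. On these two events, with $\ell=\ell_t$, the conditional laws of $c_t$ under $\mathsf P_j$ and $\mathsf P_0$ are therefore the normalizations of

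$$p_\ell=(1-\varepsilon)B+\Delta_\ell\,\mathrm{Dirac}_{-1},\qquad q_\ell=(1-\varepsilon)B+\Delta_\ell\,\mathrm{Dirac}_0 .$$

Both measures have total mass $\nu(z>\ell)$, and $p_\ell\ll q_\ell$.

**A likelihood ratio moment.** Let $\rho=\gamma/2$ and

$$\chi_\ell=\sum_{c:\,q_\ell(c)>0}\big(p_\ell(c)^{1+\rho}q_\ell(c)^{-\rho}-q_\ell(c)\big).$$

By independence,

$$\mathbb E_{\mathsf P_0}\Big(\frac{d\mathsf P_j}{d\mathsf P_0}\Big)^{1+\rho}=\prod_{\ell<M}\Big(1+\frac{\chi_\ell}K\Big)^K\le\exp\Big(\sum_{\ell<M}\chi_\ell\Big).$$

For $p,q>0$ and $0<\rho\le1$, Taylor's theorem gives

$$p^{1+\rho}q^{-\rho}-q-(1+\rho)(p-q)\le\frac{\rho(1+\rho)(p-q)^2}{2\min\{p,q\}}.$$

Under (6), the linear terms cancel when summed over $c$, so $\chi_\ell\le\rho(1+\rho)\Delta_\ell^2/\vartheta$. Under (7), concavity gives

$$\chi_\ell=(1-\varepsilon+\Delta_\ell)\Big[\Big(1+\frac{\Delta_\ell}{1-\varepsilon}\Big)^\rho-1\Big]\le\frac{\rho\Delta_\ell}{1-\varepsilon}.$$

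Since $G$ is nondecreasing, $\sum_\ell\Delta_\ell^2\le\varepsilon^2+I_G(\varepsilon)$ and $\sum_\ell\Delta_\ell\le\varepsilon+\int(\varepsilon-G)_+$. In both cases, $\sum_\ell\chi_\ell\le\rho(1+\rho)(1-\gamma)\ln m$.

**Conclusion.** We follow Arimoto's strong converse argument [16]. Let $E_j$ be the event that the rule selects $\pi_j$. Hölder's inequality, concavity and $\sum_j\mathsf P_0(E_j)=1$ give

$$\frac1m\sum_j\mathsf P_j(E_j)\le m^{\rho(1-\gamma)}\,\frac1m\sum_j\mathsf P_0(E_j)^{\frac\rho{1+\rho}}\le m^{\rho(1-\gamma)-\frac\rho{1+\rho}}\le m^{-\rho(\gamma-\rho)}=m^{-\gamma^2/4}.$$

Adding the probability $1/m$ of a repeated row, the success probability averaged over $(j,s)$ is at most $2m^{-\gamma^2/4}$. Some problem $(j,s)$ has success probability no larger than this average. ∎

### C.3 Proof of Corollary 5

For $a\ge1$, we have $(a\varepsilon-G)_+\ge a(\varepsilon-G)_+$, and so

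$$I_G(a\varepsilon)\ge a^2I_G(\varepsilon). \tag{15}$$

For the first statement, take $\varepsilon=(1+\gamma/3)\varepsilon_*$, $k=\lceil39/\gamma\rceil$, and let $Q$ be the point mass at $\pi_*$. The proof of Theorem 3(a) uses only the inequalities $v\ge\sigma_Q^2$ and $v\ge k\varepsilon$, so it applies with $v=\sigma^2+k\varepsilon$. The assumptions give

$$2v\big(\ln m+(k+1)\ell_k(v)\big)=(1+o(1))\,2\sigma^2\ln m .$$

By (15), $I_{G_{\pi_*}}(\varepsilon)\ge I_G(\varepsilon)\ge(1+\gamma/3)^2\,2\sigma^2\ln m$. For large $n$, the hypothesis of Theorem 3(a) thus holds, and the suboptimality is at most $(1+\gamma/3)^2\varepsilon_*\le(1+\gamma)\varepsilon_*$.

For the second statement, take $\varepsilon=(1-\gamma/2)\varepsilon_*$ and $K=\lceil2/\gamma\rceil$. By (15), $I_G(\varepsilon)\le(1-\gamma/2)^2\,2\sigma^2\ln m$. For large $n$, we have $n\ge KM$, and (6) holds with $\gamma/2$ in place of $\gamma$. Since $(1-1/K)\varepsilon\ge(1-\gamma)\varepsilon_*$ and $m\to\infty$, Theorem 4 gives the claim. ∎

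### C.4 Proof of Corollary 6

We apply Theorem 4 with $K=2$, $\gamma=1/2$ and $\varepsilon=\bar\varepsilon/16$.

If $\bar\varepsilon\le\sigma^2$, then (15) gives $I_G(\varepsilon)+\varepsilon^2\le\sigma^2\ln m/64+\sigma^2/1024$. Since $\varepsilon\le\sigma^2/16$ and $m\ge2$, condition (6) holds.

Otherwise, $I_G(\bar\varepsilon)\le64\varepsilon\ln m$. On the set $\{G<\varepsilon\}$ we have $\bar\varepsilon-G\ge15\varepsilon$, so this set has length at most $64\ln m/(225\varepsilon)$. The left side of (7) is then at most $\frac{64}{225}\ln m+\frac1{16}\le\frac{15}{32}\ln m$, and (7) holds. ∎
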